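# Two-Sided Error Bounds for Nyström-Approximated Determinantal Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A determinantal point process (DPP) becomes cheaper to sample when its kernel is replaced by a Nyström approximation. Affandi, Kulesza, Fox and Taskar bounded the resulting error from above. We ask how far such bounds can be improved. For every finite real positive semidefinite kernel and every landmark set, we show that one random matrix determines the Hellinger error up to universal constants, and the variational error up to a logarithmic factor.

We then study Matérn kernels of fixed smoothness $\nu$ on a regular grid of $N$ points in fixed dimension $d$, with samples of expected size $\Theta(k)$. For every budget of $l$ landmarks between a constant multiple of $k$ and $N/2$, we find the smallest achievable variational error up to constants. For $d\ge3$ it is of order $\min\{1,\sqrt k\,(k/l)^{2\nu/d}\}$, while normalizer and trace bounds give at best $k\,(k/l)^{2\nu/d}$. In dimensions one and two, close pairs of sampled points can change the answer. The Matérn upper bound also holds for $k$DPPs. The lower bounds concern DPPs only.

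## 1 Introduction

A DPP draws a diverse subset of $N$ items according to a kernel matrix $L$. Affandi et al. (2013) proposed drawing instead from the DPP of a Nyström approximation $\tilde L$, built from a few landmark items. They showed that a small matrix norm of $L-\tilde L$ need not make the two distributions close, and they bounded the error in the probability of each set.

Their bounds contain the ratio of the two normalizing constants. This ratio measures how much determinant mass the approximation loses. A loss shared equally by all likely sets, however, disappears on normalization. Only the fluctuation of the loss causes error, and it may be much smaller than the loss itself.

We bound this fluctuation from both sides. The relevant object is the projection onto the span of the sampled features, compressed to the directions that the landmarks miss. Revealing the sample one item at a time changes the conditional mean of this matrix by rank-one steps. The trace and the Frobenius norm of such a step agree in absolute value, so fluctuations of the matrix must show up in the likelihood ratio. Theorems 1 and 2 give the resulting characterizations, for all kernels and landmarks.

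Theorem 4 uses them to settle the order of the best possible error for Matérn kernels on a grid. On a fine grid in dimension $d\ge3$, a small fixed error requires $\Theta(k^{1+d/(4\nu)})$ landmarks. Normalizer and trace bounds cannot certify fewer than order $k^{1+d/(2\nu)}$. Thus the oversampling factor $l/k$ can be reduced to its square root, and no landmark selection rule reduces it further.

## 2 Background

### 2.1 Determinantal Point Processes

Let $L$ be a real positive semidefinite matrix indexed by $\mathcal Y=\{1,\dots,N\}$. Its DPP is
$$\mathcal P(A)=\frac{\det L_A}{\det(I+L)}.$$
The $k$DPP is this distribution conditioned on $|A|=k$. Unless stated otherwise, $Y$ denotes a sample from $\mathcal P$. With $K=L(I+L)^{-1}$, we have $\Pr(A\subseteq Y)=\det K_A$. For $U\subseteq\mathcal Y$, the set $Y\cap U$ follows the DPP with kernel $K_U(I-K_U)^{-1}$.

We use two further facts.

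* **Domination** (Borcea et al., 2009, extending Lyons, 2003). If $0\preceq L'\preceq L$, the mean of an increasing set function under the DPP of $L'$ is at most its mean under the DPP of $L$.
* **Negative association** (Lyons, 2003). Increasing functions of $Y\cap U$ and $Y\cap U'$ have nonpositive covariance when $U$ and $U'$ are disjoint.

### 2.2 Nyström Method

Write $L=B^\top B$, with feature columns $b_i$, and let $\Gamma=BB^\top$. Let $Q_A$ be the orthogonal projection onto $\operatorname{span}\{b_i:i\in A\}$. For a landmark set $W\subseteq\mathcal Y$, put $\Pi=I-Q_W$. The Nyström approximation and its residual are
$$\tilde L=B^\top Q_WB,\qquad E=L-\tilde L=B^\top\Pi B.$$
Let $\tilde{\mathcal P}$ and $\tilde K$ correspond to $\tilde L$. The variational and squared Hellinger errors are
$$\varepsilon=\frac12\sum_A|\mathcal P(A)-\tilde{\mathcal P}(A)|,\qquad H^2=1-\sum_A\sqrt{\mathcal P(A)\tilde{\mathcal P}(A)}.$$

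### 2.3 Existing Error Bounds

Summing the set-wise bounds in Theorems 1 and 2 of Affandi et al. (2013) gives an upper bound on $\varepsilon$ that is never smaller than
$$\frac12\left(\frac{\det(I+L)}{\det(I+\tilde L)}-1\right).\tag{1}$$
Domination provides a coupling in which one sample contains the other. This gives the trace bound
$$\varepsilon\le\operatorname{tr}(K-\tilde K).\tag{2}$$

The normalizer ratio also appears in the sampler of Dereziński et al. (2019), which removes the Nyström error by rejection. Our lower bounds concern the uncorrected approximation.

Baraud (2026) bounds the Hellinger distance between DPPs from above, and from below for translation-invariant kernels on a torus. Nyström kernels are generally not translation invariant. Burt et al. (2020) give upper and lower bounds on landmark counts for a different target, the Gaussian process posterior.

For product measures, the variational distance was determined up to constants by Avital et al. (2026), and by Smirnov (2026) in the Bernoulli case. Section 3 pursues the same goal for the dependent pair $\mathcal P,\tilde{\mathcal P}$.

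## 3 Error of the Nyström Method for DPP/kDPP

A simple perturbation shows what (1) and (2) can miss.

**Example 1.** *Replace $L=I_N$ by $(1-\delta)I_N$, with $0<\delta\le1/2$. Both DPPs are products of coins, with biases differing by $\Theta(\delta)$. Their variational distance has order $\min\{1,\delta\sqrt N\}$, but (1) and (2) are at least of order $\delta N$.*

This perturbation is not a Nyström approximation. Section 4 shows that actual Nyström approximations can exhibit the same gap.

### 3.1 Preliminaries

Define
$$S_A=\Pi Q_A\Pi,\qquad \bar S=\Pi\,\Gamma(I+\Gamma)^{-1}\Pi,$$
$$X_A=(I-\bar S)^{-1/2}(\bar S-S_A)(I-\bar S)^{-1/2}.$$
When $L_A$ is invertible, the nonzero eigenvalues of $S_A$ are those of $L_A^{-1}E_A$. They are squared sines of the principal angles from the span of $A$ to the span of $W$. Belhadji et al. (2019) used related angles to study DPP quadrature.

Since $0\preceq\bar S\prec I$, we have $\|X_A\|_F\ge\|S_A-\bar S\|_F$. Also $X_A\succeq-I$, and $X_A$ decreases in the semidefinite order as $A$ grows.

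Let $\mathcal F_j$ be generated by $Y\cap\{1,\dots,j\}$. The next lemma is a form of the known mean projection theorem (Lyons, 2003; Dereziński et al., 2020; Kassel and Lévy, 2022). Martingales of conditional kernels also appear in Bufetov et al. (2021).

**Lemma 1.** *We have $\mathbb EQ_Y=\Gamma(I+\Gamma)^{-1}$. For all square matrices $U,V,V'$ on the feature space and all $j\ge0$,*
$$\mathbb E[\det(U+VQ_YV')\mid\mathcal F_j]=\det\big(U+V\,\mathbb E[Q_Y\mid\mathcal F_j]\,V'\big).$$

*Proof.* Sylvester's determinant identity gives
$$\det\big((B^\top(I+V)B)_A\big)=\det(L_A)\det(I+VQ_A),\tag{3}$$
where both sides vanish if $L_A$ is singular. Sum over $A$ and divide by $\det(I+\Gamma)$ to obtain
$$\mathbb E\det(I+VQ_Y)=\det\big(I+V\Gamma(I+\Gamma)^{-1}\big).$$
The terms linear in $V$ identify $\mathbb EQ_Y$. The case $j=0$ follows by Sylvester's identity for invertible $U$, and by continuity for all $U$.

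Given $Y\cap\{1,\dots,j\}=F$, the rest of the sample is a DPP with features $(I-Q_F)b_i$, $i>j$. Its projection is $Q_Y-Q_F$. Apply the case $j=0$ to this DPP. □

In particular $\mathbb EX_Y=0$. Taking $V=-\Pi$ in (3) gives
$$\tilde{\mathcal P}(A)=\mathcal P(A)\det(I+X_A).\tag{4}$$

**Lemma 2.** *Let $X_j=\mathbb E[X_Y\mid\mathcal F_j]$ and $R_j=\det(I+X_j)$. Then $R_j$ is a martingale, and $X_j-X_{j-1}$ has rank at most one.*

*Proof.* The first claim is Lemma 1. For the second, condition on $\mathcal F_{j-1}$. Then $X_j-X_{j-1}=\xi G$, where $G$ is a fixed symmetric matrix and $\xi$ is the centered indicator of $j\in Y$. We may assume that $\xi$ is not identically zero.

Let $V$ project onto two orthonormal eigenvectors of $G$, with eigenvalues $\gamma_1,\gamma_2$. Lemma 1, applied at times $j$ and $j-1$, gives
$$1=\mathbb E[\det(I+\xi VG)\mid\mathcal F_{j-1}]=1+\gamma_1\gamma_2\,\mathbb E[\xi^2\mid\mathcal F_{j-1}].$$
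Hence $G$ has at most one nonzero eigenvalue. □

**Lemma 3** (Burkholder, 1988). *Let $f_j,g_j$, $0\le j\le N$, be Hilbert space valued martingales for one filtration, both starting at zero. If $\|g_j-g_{j-1}\|\le\|f_j-f_{j-1}\|$ for all $j$, then $\lambda\Pr(\|g_N\|\ge\lambda)\le2\,\mathbb E\|f_N\|$ for every $\lambda>0$.*

### 3.2 Two-sided bounds for DPPs

Put
$$\Delta_A=\min\{1,\|X_A\|_F\},\qquad D_p=\frac12\sum_A\big(\mathcal P(A)+\tilde{\mathcal P}(A)\big)\Delta_A^p.$$

**Theorem 1.** *For every $L$ and $W$,*
$$D_2/20\le H^2\le2D_2.$$

*Proof.* Let $\mathcal M(A)=\mathcal P(A)\det(I+X_A/2)$. These numbers sum to one by Lemma 1. They are proportional to $\det(L_A)\det(I-VQ_A)$, where
$$V=\Pi(2I-\bar S)^{-1}\Pi,\qquad 0\preceq V\preceq\Pi.$$
By (3), $\mathcal M$ is therefore a DPP whose kernel lies between $\tilde L$ and $L$.

Let $x_i\ge-1$ be the eigenvalues of $X_A$, and let $y_i=x_i/(2+x_i)$. By (4),
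$$H^2=\sum_A\mathcal M(A)\Big[1-\prod_i\sqrt{1-y_i^2}\Big].\tag{5}$$
(Avital et al., 2026, use the analogous midpoint identity for product measures.) We have $\min\{1,|x_i|\}/3\le|y_i|\le|x_i|$. The bracket is thus at most $\Delta_A^2$ and at least $1-e^{-\Delta_A^2/18}\ge\Delta_A^2/19$.

For the lower bound, (4) and the arithmetic-geometric mean inequality give $\sqrt{\mathcal P\tilde{\mathcal P}}\le\mathcal M$. Hence
$$\frac{\mathcal P+\tilde{\mathcal P}}2\le\mathcal M+\frac12\Big(\sqrt{\mathcal P}-\sqrt{\tilde{\mathcal P}}\Big)^2.$$
Multiplying by $\Delta_A^2$ and summing gives $D_2\le19H^2+H^2$.

For the upper bound, split $X_A$ into its positive and negative parts:
$$\Delta_A^2\le\min\{1,\|X_A^+\|_F^2\}+\min\{1,\|X_A^-\|_F^2\}.$$
By Weyl's inequality, the first term decreases with $A$ and the second increases. By domination, their means under $\mathcal M$ are at most their means under $\tilde{\mathcal P}$ and $\mathcal P$, respectively. Each term is at most $\Delta_A^2$, so (5) gives $H^2\le2D_2$. □

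**Theorem 2.** *For every $L$, $W$ and $0<\lambda\le1/2$,*
$$\varepsilon\ge\frac{\lambda}{14}\Pr(\|X_Y\|_F\ge\lambda).\tag{6}$$
*Moreover, for universal constants $c,C>0$,*
$$\frac{c\,D_1}{\log(e/D_1)}\le\varepsilon\le C\,D_1\log(e/D_1),\tag{7}$$
*where both bounds are read as zero if $D_1=0$.*

*Proof.* In this proof $\lesssim$ hides universal constants. By (4), $\mathbb E|R_N-1|=2\varepsilon$ and $\mathbb E\sqrt{R_N}=1-H^2$.

Let $\mathcal B$ be the event that $\|X_j\|_F\ge1/2$ or $|R_j-1|\ge1/2$ for some $j$. Let $\sigma$ be the first such $j$, with $\sigma=N$ outside $\mathcal B$. For $j\le\sigma$, Lemma 2 gives
$$R_j-R_{j-1}=R_{j-1}\operatorname{tr}\big[(I+X_{j-1})^{-1}(X_j-X_{j-1})\big].$$
Here $R_{j-1}\in[1/2,3/2]$, the inverse has eigenvalues in $[2/3,2]$, and the matrix increment has the form $\pm vv^\top$. Writing $a_j=|R_j-R_{j-1}|$, we obtain
$$\tfrac13\|X_j-X_{j-1}\|_F\le a_j\le3\|X_j-X_{j-1}\|_F\qquad(j\le\sigma).\tag{8}$$

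*Lower bounds.* Optional stopping gives $\mathbb E|R_\sigma-1|\le2\varepsilon$. If $\|X_Y\|_F\ge\lambda$, then $\|X_\sigma\|_F\ge\lambda$ or $|R_\sigma-1|\ge1/2$. The first event has probability at most $12\varepsilon/\lambda$, by (8) and Lemma 3 for the stopped martingales. The second has probability at most $4\varepsilon\le2\varepsilon/\lambda$. This proves (6).

Consequently,
$$D_1\le\frac\varepsilon2+\mathbb E\Delta_Y\le\frac\varepsilon2+\int_0^1\min\{1,28\varepsilon/\lambda\}\,d\lambda\lesssim\varepsilon\log(e/\varepsilon).$$
This also gives $D_1\lesssim\sqrt\varepsilon$, so $\log(e/\varepsilon)\lesssim\log(e/D_1)$. The left side of (7) follows.

*Upper bound.* We use the classical device of tracking the drift of the supermartingale $\sqrt{R_j}$. When $R_{j-1}>0$,
$$\mathbb E\big[\sqrt{R_{j-1}}-\sqrt{R_j}\mid\mathcal F_{j-1}\big]=\frac{\mathbb E[(\sqrt{R_j}-\sqrt{R_{j-1}})^2\mid\mathcal F_{j-1}]}{2\sqrt{R_{j-1}}}.$$
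The expected drifts are nonnegative and sum to $H^2$. Keeping only the steps $j\le\sigma$ gives
$$\mathbb E\sum_{j\le\sigma}\min\{a_j^2,a_j\}\lesssim H^2.$$

The function $\Phi(x)=\sqrt{1+\|x\|^2}-1$ on a Euclidean space satisfies
$$\Phi(x+y)\le\Phi(x)+\langle\nabla\Phi(x),y\rangle+2\min\{\|y\|^2,\|y\|\}.$$
Sum this along each stopped martingale. The linear terms have mean zero, so (8) yields
$$\mathbb E\Phi(X_\sigma)+\mathbb E\Phi(R_\sigma-1)\lesssim H^2\le2D_2\le2D_1.$$
In particular $\Pr(\mathcal B)\lesssim D_1$.

On $\mathcal B$ we have $\|X_\sigma\|_F\le1+\Phi(X_\sigma)$. Outside $\mathcal B$ we have $\|X_\sigma\|_F=\Delta_Y$. Hence $\mathbb E\|X_\sigma\|_F\lesssim D_1$. Lemma 3, with the roles of the two martingales exchanged, now gives for $0<\lambda\le1$
$$\Pr(|R_N-1|\ge\lambda)\le\Pr(\mathcal B)+\frac{6\,\mathbb E\|X_\sigma\|_F}\lambda\lesssim\frac{D_1}\lambda.$$
Since $\varepsilon=\int_0^1\Pr(1-R_N\ge\lambda)\,d\lambda$, the right side of (7) follows. □

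### 3.3 An upper bound for DPPs and kDPPs

The following bound has no logarithm and also covers fixed-size sampling. Let $\varphi_t(s)=\min\{s^2/t,s\}$.

**Theorem 3.** *For every $L$, $W$ and $0<t\le1$,*
$$\varepsilon\le t+2\,\mathbb E\operatorname{tr}\varphi_t(S_Y).$$
*If $\operatorname{rank}\tilde L\ge k$, the same bound holds for the two $k$DPPs, with $Y$ drawn from the $k$DPP of $L$.*

*Proof.* By (3), $F(z)=\mathbb E\det(I+zS_Y)$ is the ratio of the normalizers of $L+zE$ and $L$. It is log-concave on $[-1,\infty)$. For DPPs this follows from concavity of $\log\det$. For $k$DPPs it follows from concavity of $e_k^{1/k}$ on positive semidefinite matrices, where $e_k$ is the sum of the principal minors of order $k$ (Marcus and Lopes, 1957). Thus $F(z)\le e^{z\mu}$, where $\mu=F'(0)=\mathbb E\operatorname{tr}S_Y$.

Let $s_i\in[0,1]$ be the eigenvalues of $S_Y$, and put
$$U=\sum_i\log(1+s_i/t)-\mu/t.$$
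Then $\mathbb EU_+\le\mathbb Ee^U\le1$. Since $s-t\log(1+s/t)\le\varphi_t(s)$,
$$\mathbb E(\operatorname{tr}S_Y-\mu)_+\le t+\mathbb E\operatorname{tr}\varphi_t(S_Y).$$
Using $1-s\ge e^{-s}(1-s^2)$, the likelihood ratio satisfies
$$R=\frac{\prod_i(1-s_i)}{F(-1)}\ge e^{\mu-\operatorname{tr}S_Y}\prod_i(1-s_i^2).$$
Therefore $(1-R)_+\le(\operatorname{tr}S_Y-\mu)_++\sum_is_i^2$. Take expectations and use $s^2\le\varphi_t(s)$. □

Optimizing $t$ gives $\varepsilon\le3(\mathbb E\sum_is_i^2)^{1/2}$. By comparison, (1) is at least $\frac12\mathbb E\sum_is_i$. Many small angles therefore cost much less than the normalizer ratio suggests.

## 4 Optimal Error for Matérn Kernels

Fix $d\ge1$ and $\nu>0$. From now on, all constants and the symbols $\lesssim,\gtrsim,\asymp$ may depend on $d$ and $\nu$ only.

With $\beta=\nu+d/2$, the Matérn kernel is
$$\kappa(|z|)=c_{d,\nu}\int_{\mathbb R^d}e^{i\omega\cdot z}(1+|\omega|^2)^{-\beta}\,d\omega,\qquad\kappa(0)=1.$$
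It is positive, strictly decreasing and exponentially decaying. For $0<r\le1$, the function $g=1-\kappa$ satisfies (Stein, 1999)
$$g(r)\asymp\begin{cases}r^{2\nu},&\nu<1,\\ r^2\log(e/r),&\nu=1,\\ r^2,&\nu>1.\end{cases}\tag{9}$$

For positive integers $T$ and $n$, take
$$\mathcal Y=(n^{-1}\mathbb Z^d)\cap[0,T)^d,\qquad L_{xy}=n^{-d}\kappa(|x-y|),\qquad k=T^d.$$
Then $N=kn^d$ and $\operatorname{tr}L=k$. Row sums give $\|L\|_2\lesssim1$, so $\mathbb E|Y|\asymp k$.

Define $r_k\in(0,1]$ and $J$ by
$$k\,r_k^d\,g(r_k)=g(1),\qquad J(r)=\int_r^2\frac{u^{d-1}}{g(u)}\,du\quad(0<r\le1).$$
Informally, $r_k$ is the distance between the two closest points of a typical sample.

**Theorem 4.** *There is a constant $C_0$ such that, for $C_0k\le l\le N/2$ and $h=(k/l)^{1/d}$,*
$$\min_{W\subseteq\mathcal Y,\ |W|\le l}\varepsilon\ \asymp\ \min\Big\{1,\ h^{2\nu}\sqrt{k\,J(\max\{h,r_k\})}\Big\}.$$
*A regular subgrid attains the upper bound. The upper bound also holds for the $k$DPP.*

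If $d>2\min\{\nu,1\}$, then $J\asymp1$. The optimal error then has order $\min\{1,\sqrt k\,(k/l)^{2\nu/d}\}$. Substituting (9) gives the remaining cases.

**Corollary 1.** *Fix a sufficiently small target variational error, and let $k$ be large. Suppose $N$ is at least a sufficiently large constant multiple of the value below. The least number of landmarks that meets the target for the DPP has the following order.*

| Dimension and smoothness | Landmarks |
|---|---|
| $d>2\min\{\nu,1\}$, including all $d\ge3$ | $k^{1+d/(4\nu)}$ |
| $d=2,\ \nu=1$ | $k\,(k\log\log k)^{1/2}$ |
| $d=2,\ \nu>1$ | $k\,(k\log k)^{1/(2\nu)}$ |
| $d=1,\ \nu=1/2$ | $k\,(k\log k)^{1/2}$ |
| $d=1,\ 1/2<\nu<1$ | $k^{1+1/(2\nu+1)}$ |
| $d=1,\ \nu=1$ | $k\,(k/\log k)^{1/3}$ |
| $d=1,\ \nu>1$ | $k^{1+1/(4\nu-1)}$ |

### 4.1 Preliminaries

Write $\eta=h^{2\nu}$. The assumptions give $1/n\le h\le C_0^{-1/d}$, and we take $C_0$ large.

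The reproducing kernel Hilbert space of $\kappa$ is the Sobolev space $H^\beta(\mathbb R^d)$. We denote its norm by $\|\cdot\|$ and use the features $b_x=n^{-d/2}\kappa_x$, where $\kappa_x=\kappa(|\cdot-x|)$. In this space, $Q_Af$ is the function of least norm that agrees with $f$ on $A$. The operator $\Pi$ projects onto the functions vanishing on $W$. The operators $S_A,\bar S,X_A$ vanish on the orthogonal complement of the features, so Section 3 applies.

Since $\beta>d/2$, the space is an algebra: $\|fu\|\lesssim\|f\|\|u\|$. For a fixed smooth compactly supported $\psi$, with translates $\psi_a=\psi(\cdot-a)$ for $a\in\mathbb Z^d$, we also have the standard estimates
$$\sum_a\|\psi_af\|^2\lesssim\|f\|^2,\qquad\Big\|\sum_a\psi_af_a\Big\|^2\lesssim\sum_a\|f_a\|^2.\tag{10}$$
For integer orders these follow from the product rule and bounded overlap. Other orders follow by interpolation. We fix a $\psi$ equal to one on $[-1,2]^d$.

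The identity $\|\kappa_x-\kappa_y\|^2=2g(|x-y|)$ and the triangle inequality give $g(2r)\le4g(r)$. Hence $J(r)$ is comparable to the sum of $u^d/g(u)$ over dyadic $u\in[r,1]$. In particular,
$$J(r)\gtrsim1+r^d/g(r).\tag{11}$$

### 4.2 Lower bound for arbitrary landmarks

Let $|W|\le l$. Call an item *exposed* if its distance from every landmark is at least $h/6$.

**Lemma 4.** *At least $N/2$ items are exposed. For each exposed $x$ there is a unit vector $f_x$ in the range of $\Pi$, vanishing at distance $h/6$ or more from $x$, such that*
$$f_x(x)^2\gtrsim\eta,\qquad\langle f_x,\bar Sf_x\rangle\le f_x(x)^2/4.$$
*Consequently $\operatorname{tr}E\gtrsim k\eta$.*

*Proof.* An open ball of radius $h/6$ about an item contains at most $\max\{1,(hn/2)^d\}$ items. The first claim follows from $l\le N/2$ and $l(hn)^d=N$.

Fix a smooth bump with values in $[0,1]$, equal to one at the origin and zero outside the open unit ball. Center it at $x$ and scale it to radius $h/6$. It then vanishes on $W$, and its squared norm is $O(h^{d-2\beta})=O(1/\eta)$. Normalize it to obtain $f_x$. Then
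$$\langle f_x,\bar Sf_x\rangle\le\langle f_x,\Gamma f_x\rangle=n^{-d}\sum_{z\in\mathcal Y}f_x(z)^2\le h^df_x(x)^2\le f_x(x)^2/4.$$
Finally, $E_{xx}=n^{-d}\|\Pi\kappa_x\|^2\ge n^{-d}f_x(x)^2$ for each exposed $x$. □

*Proof of the lower bound in Theorem 4.* Put $r=\max\{h,r_k\}$. Divide $\mathcal Y$ into the $k$ cells $U_a=\mathcal Y\cap(a+[0,1)^d)$. Call an ordered pair $(x,y)$ in one cell *admissible* if $x$ is exposed and $|x-y|\ge r/6$. Define
$$Z_a=\max\{g(|x-y|)^{-2}:(x,y)\text{ admissible},\ x,y\in Y\cap U_a\},$$
with $Z_a=0$ if there is no such pair.

*Sampled pairs make $X_Y$ large.* For an admissible pair in $Y$ we have $f_x(y)=0$. Thus
$$\langle f_x,S_Yf_x\rangle=\|Q_Yf_x\|^2\ge\frac{\langle f_x,\kappa_x-\kappa_y\rangle^2}{\|\kappa_x-\kappa_y\|^2}=\frac{f_x(x)^2}{2g(|x-y|)}.$$
Since $g\le1$, Lemma 4 gives $\langle f_x,(S_Y-\bar S)f_x\rangle\gtrsim\eta/g(|x-y|)$.

In each cell with $Z_a>0$, choose a maximizing pair and call its function $f_a$. Since $f_a=\psi_af_a$, the map $(c_a)\mapsto\sum_ac_af_a$ has norm $O(1)$ by (10). Therefore
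$$\|X_Y\|_F^2\ge\|S_Y-\bar S\|_F^2\gtrsim\sum_a\langle f_a,(S_Y-\bar S)f_a\rangle^2\gtrsim\eta^2\sum_aZ_a.\tag{12}$$

*Enough pairs are sampled.* We have $\|K\|_2\le1-c$ and $\operatorname{tr}K_{U_a}\le1$, so $\det(I-K_{U_a})\gtrsim1$. Also $K_{U_a}(I-K_{U_a})^{-1}\succeq cL_{U_a}$. For distinct $x,y\in U_a$, it follows that
$$\Pr(Y\cap U_a=\{x,y\})\gtrsim\det L_{\{x,y\}}\ge n^{-2d}g(|x-y|).$$

The cell of $x$ contains a lattice cube of side at least $1/3$ with a corner at $x$. Summing over dyadic shells in this cube, and using $r\ge1/n$, gives
$$n^{-d}\sum_{y\in U_a,\ |x-y|\ge r/6}\frac1{g(|x-y|)}\gtrsim J(r).$$
There are at least $kn^d/2$ exposed items, so
$$\sum_a\mathbb EZ_a\gtrsim kJ(r).$$

By (11) and $r\ge r_k$, we have $kJ(r)\gtrsim kr^d/g(r)\gtrsim g(r)^{-2}$. On the other hand, $Z_a\lesssim g(r)^{-2}$ always holds. Each $Z_a$ is an increasing function of $Y\cap U_a$, so negative association gives
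$$\operatorname{Var}\sum_aZ_a\le\sum_a\mathbb EZ_a^2\lesssim\Big(\sum_a\mathbb EZ_a\Big)^2.$$
By the Paley–Zygmund inequality and (12), $\|X_Y\|_F\ge c\eta\sqrt{kJ(r)}$ with probability at least $c$. Apply (6) with $\lambda=\min\{1/2,\,c\eta\sqrt{kJ(r)}\}$. □

### 4.3 Upper bound for a subgrid

Let $h'=\lceil2hn\rceil/n\in[2h,3h]$, and take $W=h'\mathbb Z^d\cap[0,T)^d$. Then $W\subseteq\mathcal Y$ and $|W|\le(2T/h')^d\le l$.

Write $\tau(A)=\operatorname{tr}S_A$ and $G_A=[\kappa(|x-y|)]_{x,y\in A}$. Put $\gamma=\min\{\nu,1\}$, and fix $\alpha$ with $\max\{0,\gamma-1/2\}<\alpha<\gamma$. The next two lemmas are proved in the appendix.

**Lemma 5.** *For this subgrid and distinct $x,y\in\mathcal Y$,*
$$\tau(\{x\})=\|\Pi\kappa_x\|^2\lesssim\eta,\qquad\tau(\{x,y\})\lesssim\eta+\eta\,\frac{\min\{1,|x-y|/h\}^{2\alpha}}{g(|x-y|)}.$$

**Lemma 6.** *Under either the DPP or the $k$DPP of $L$, $\Pr(A\subseteq Y)\le(Cn^{-d})^{|A|}\det G_A$.*

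A tight cluster of many points can have large angles to the landmark span. Its small determinant compensates for this, so that only pairs matter.

**Lemma 7.** *If $A\subseteq\mathcal Y$ has size $m\ge2$ and $t>0$, then*
$$\varphi_t(\tau(A))\det G_A\le C^m\eta\sum_{\{x,y\}\subseteq A}\min\{1,\tau(\{x,y\})/t\}.$$

*Proof.* Let $\delta(A)=\max_{z\in A}\det G_{A\setminus z}$, which is at most one by Hadamard's inequality. We first show that
$$\tau(A)\delta(A)\le C^m\max_{\{x,y\}\subseteq A}\tau(\{x,y\}).\tag{13}$$
This is immediate for $m=2$. For $m\ge3$, choose $x,y\in A$ at maximal distance $\rho$.

The function $u=(\kappa_y-\kappa(\rho)\kappa_x)/(1-\kappa(\rho)^2)$ has $u(x)=0$, $u(y)=1$ and $\|u\|^2\le1/g(\rho)$. As in Neville's interpolation scheme, the function
$$Q_{A\setminus y}f+u\cdot(Q_{A\setminus x}f-Q_{A\setminus y}f)$$
agrees with $f$ on $A$. Its norm therefore bounds $\|Q_Af\|$. Use the algebra property, square, and sum over an orthonormal basis of the range of $\Pi$. This gives
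$$\tau(A)\lesssim\frac{\tau(A\setminus x)+\tau(A\setminus y)}{g(\rho)}.$$

Every $(m-1)$-subset of $A$ arises by adding one point to a nonempty $(m-2)$-subset of $A\setminus x$. Adding that point multiplies the Gram determinant by its squared feature distance from the span of the others. This factor is at most $2g(\rho)$. Hence $\delta(A)\le2g(\rho)\delta(A\setminus x)$, and likewise for $y$. The factors $g(\rho)$ cancel, and induction proves (13).

Let $\mathcal E_A$ be the Gram matrix of the vectors $\Pi\kappa_z$, $z\in A$. By Lemma 5,
$$\tau(A)\det G_A=\operatorname{tr}\big(\operatorname{adj}(G_A)\,\mathcal E_A\big)\le\operatorname{tr}\operatorname{adj}(G_A)\cdot\operatorname{tr}\mathcal E_A\lesssim m^2\eta\,\delta(A).$$
Multiply by $\min\{1,\tau(A)/t\}$, then apply (13) and $\delta(A)\le1$. □

*Proof of the upper bound in Theorem 4.* The argument is the same for the DPP and the $k$DPP.

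*Localization.* Let $V_a=\mathcal Y\cap(a+(-1,1)^d)$ and $Y_a=Y\cap V_a$. Only $O(k)$ of the $V_a$ are nonempty. Choose a smooth $\chi$ supported in $(-1,1)^d$ whose integer translates $\chi_a$ sum to one.

If $f$ vanishes on $W$, so does each $\psi_af$. The function $\sum_a\chi_aQ_{Y_a}(\psi_af)$ agrees with $f$ on $Y$. By (10) for $\chi$,
$$\langle f,S_Yf\rangle=\|Q_Yf\|^2\lesssim\sum_a\langle\psi_af,S_{Y_a}\psi_af\rangle.$$
The map $f\mapsto(\psi_af)_a$ has norm $O(1)$, again by (10). By the min-max principle, each ordered eigenvalue of $S_Y$ is at most a constant times the corresponding eigenvalue of $\bigoplus_aS_{Y_a}$.

The function $\varphi_t$ is increasing and superadditive, and $\varphi_t(Cs)\le C^2\varphi_t(s)$ for $C\ge1$. Hence
$$\operatorname{tr}\varphi_t(S_Y)\lesssim\sum_a\varphi_t(\tau(Y_a)).\tag{14}$$

*Reduction to pairs.* A given pair in $V_a$ belongs to at most $(2n)^{d(m-2)}/(m-2)!$ subsets of $V_a$ of size $m$. Bound $\Pr(Y_a=A)$ by $\Pr(A\subseteq Y)$, apply Lemmas 5–7, and sum over $m$. This gives
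$$\mathbb E\varphi_t(\tau(Y_a))\lesssim\frac{\eta^2}t+\eta\,n^{-2d}\sum_{\{x,y\}\subseteq V_a}\min\{1,\tau(\{x,y\})/t\}.\tag{15}$$

*Summation.* For every $\rho>0$, there are $O((n\rho)^d)$ nonzero vectors $z\in n^{-1}\mathbb Z^d$ with $|z|\le\rho$. Dyadic summation therefore gives, for $\rho\le1$,
$$n^{-d}\sum_{\rho<|z|\le2\sqrt d}\frac1{g(|z|)}\lesssim J(\rho).$$
For $|z|\le h$, (9) implies $g(|z|)\gtrsim g(h)(|z|/h)^{2\gamma}$. Since $2\gamma-2\alpha<d$,
$$n^{-d}\sum_{0<|z|\le h}\frac{(|z|/h)^{2\alpha}}{g(|z|)}\lesssim\frac{h^d}{g(h)}\lesssim J(h).$$

Combining these estimates with Lemma 5, (14), (15) and Theorem 3 gives, for $0<t\le1$,
$$\varepsilon\lesssim t+k\eta^2J(h)/t.\tag{16}$$
Alternatively, bound the minimum in (15) by one for pairs within distance $r_k$. This gives
$$\varepsilon\lesssim t+k\eta\,r_k^d+k\eta^2J(r_k)/t.\tag{17}$$
By (11), $kr_k^d=g(1)/g(r_k)\lesssim\sqrt{kJ(r_k)}$.

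Set $t=\eta\sqrt{kJ(\max\{h,r_k\})}$. If $t>1$, the claim is trivial. Otherwise use (16) when $h\ge r_k$, and (17) when $h<r_k$. □

### 4.4 Related bounds

Concavity of $\log\det(I+L)$ and convexity of $\operatorname{tr}(I+L)^{-1}$ give
$$\log\frac{\det(I+L)}{\det(I+\tilde L)}\ge\operatorname{tr}\big[(I+L)^{-1}E\big],\qquad\operatorname{tr}(K-\tilde K)\ge\operatorname{tr}\big[(I+L)^{-2}E\big].$$
In the setting of Theorem 4, Lemma 4 shows that (1) and (2) are at least of order $k\eta$ for every landmark set. When $d>2\min\{\nu,1\}$, both therefore overstate the error of the subgrid by a factor of order at least $\sqrt k$.

The optimal residual trace does not determine the right correction. By Lemmas 4 and 5, the choices $(d,\nu)=(1,3/2)$ and $(3,9/2)$ both have optimal residual trace of order $k(k/l)^3$. For both, (1) and (2) demand order at least $k^{4/3}$ landmarks on a fine grid. By Corollary 1, the true requirements are $k^{6/5}$ and $k^{7/6}$, respectively.

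## 5 Conclusion

The error of a Nyström-approximated DPP is governed by how the span of a sample fluctuates relative to the span of the landmarks. This gives a lower bound for every kernel and landmark set that is tight up to constants in Hellinger distance, and up to logarithmic factors in variational distance. For Matérn kernels on a grid, it also gives the exact order of the best variational error. We have not determined whether the logarithms in (7) are necessary, or whether the lower bound of Theorem 4 extends to $k$DPPs.

## A Appendix

### A.1 Proof of Lemma 5

We use the standard method of local polynomial reproduction (Wendland, 2005). Let $q=\lceil\beta\rceil$. For $C_0$ large, each item lies within distance $O(h)$ of a block $x_0+h'\{0,\dots,q\}^d$ of landmarks. Let $\ell_j$ be the tensor Lagrange polynomials on $\{0,\dots,q\}^d$, and put
$$e(u,\xi)=e^{i\xi\cdot u}-\sum_j\ell_j(u)e^{i\xi\cdot j}.$$
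Here $u$ ranges over a fixed bounded cube.

Polynomials of degree at most $q$ are reproduced exactly. Taylor expansion thus gives $|e|+|\nabla_ue|\lesssim|\xi|^{q+1}$ for $|\xi|\le1$. For $|\xi|\ge1$, we have $|e|\lesssim1$ and $|\nabla_ue|\lesssim|\xi|$. It follows that, for $|u-u'|\le1$,
$$|e(u,\xi)-e(u',\xi)|\lesssim|u-u'|^\alpha\min\{|\xi|^{q+1},|\xi|^\alpha\}.$$

Write $x=x_0+h'u$. Since $\Pi$ annihilates the landmark features,
$$\|\Pi\kappa_x\|^2\le\Big\|\kappa_x-\sum_j\ell_j(u)\kappa_{x_0+h'j}\Big\|^2\lesssim\int|e(u,h'\omega)|^2|\omega|^{-2\beta}\,d\omega\lesssim h^{2\nu}.$$
For $|x-y|\le h$, use the same block for both points and apply the estimate for differences. The integral converges at infinity because $\alpha<\nu$. For $|x-y|>h$, use the triangle inequality. In both cases,
$$\|\Pi(\kappa_x-\kappa_y)\|^2\lesssim\eta\min\{1,|x-y|/h\}^{2\alpha}.$$

The vectors $\kappa_x+\kappa_y$ and $\kappa_x-\kappa_y$ are orthogonal. Hence
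$$\tau(\{x,y\})=\frac{\|\Pi(\kappa_x+\kappa_y)\|^2}{2+2\kappa(|x-y|)}+\frac{\|\Pi(\kappa_x-\kappa_y)\|^2}{2g(|x-y|)},$$
and the lemma follows. □

### A.2 Proof of Lemma 6

Let $m=|A|$. For the DPP, $K\preceq L$ gives
$$\Pr(A\subseteq Y)\le\det L_A=n^{-dm}\det G_A.$$

For the $k$DPP, we may assume $m\le k$. Write $e_j=e_j(L)$. Fischer's determinant inequality and the log-concavity of the sequence $(e_j)$ give
$$\Pr(A\subseteq Y)\le\det(L_A)\frac{e_{k-m}}{e_k}\le\det(L_A)\Big(\frac{e_{k-1}}{e_k}\Big)^m.$$
Let $E^{(F)}$ denote the Nyström residual with landmark set $F$. The Schur complement formula gives
$$k\,e_k=\sum_{|F|=k-1}\det(L_F)\operatorname{tr}E^{(F)}.$$
Lemma 4, with budget $C_0k$, shows that $\operatorname{tr}E^{(F)}\gtrsim k$ for every such $F$. Thus $e_{k-1}/e_k\lesssim1$. □
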